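\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\stab}{\stackrel{d-(st)}{\longrightarrow}}
\newtheorem{theo}{Theorem}
\newtheorem{corro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{sassump}{Assumption}

\title{Spot Covariation under Rough Volatility --\\ Faster Central Limit Theorems and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The central limit theorem of \citet{spot} for spot covariances, betas and correlations under noise and non-synchronous sampling has a rate fixed by the regularity $\alpha$ of the roughest part of the volatility matrix. We obtain the same limit law at the faster rate that belongs to the regularity $\gamma\ge\alpha$ of the quantity being estimated. For covariances and betas, any $\alpha>0$ suffices. For correlations and other smooth functionals, $\alpha\ge\gamma/(2\gamma+2)$ suffices under arbitrary leverage, and $\alpha\ge\gamma/(4\gamma+2)$ under the leverage of standard rough volatility models. The last threshold is sharp: the minimax rate for the spot correlation is $n^{-r}$ with $r=\min\{\gamma/(4\gamma+2),\,6\alpha\gamma/(4\alpha\gamma+2\alpha+5\gamma)\}$. In particular, the rate $n^{-1/8}$ for a correlation of Brownian regularity requires volatilities of regularity $1/8$ rather than $1/2$, and $1/8$ cannot be lowered.
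\end{abstract}

\section{Introduction}

Volatilities and correlations are commonly given separate dynamics \citep{engle}, and there is evidence that volatilities are much rougher than Brownian motion, with H\"older exponents near $0.1$ \citep{gjr}. The limit theory for spot covariance matrices, however, works with one exponent $\alpha$ for the whole matrix. Theorem~1 of \citet{spot} gives a stable central limit theorem at rate $n^{\beta/2}$ for $\beta<\alpha/(2\alpha+1)$, and betas and correlations inherit this rate through the Delta-method. For $\alpha=0.1$ the rate is below $n^{1/24}$, however regular the correlation may be. This paper determines how much of that loss is necessary.

Two strands of literature are closest. The first concerns spot estimation under noise. Optimal rates for a variance are due to \citet{munk} and \citet{hms}. For semi-martingale volatility, \citet{flw} prove a central limit theorem at the exact rate $n^{1/8}$; see also \citet[Section~8.7]{aj}. The multivariate theory of \citet{spot} rests on the local method of moments (LMM) of \citet{lmm} and \citet{ab}. These results do not distinguish the regularity of the target from that of the remaining coefficients. The second strand concerns integrated nonlinear functionals of the volatility matrix. \citet{jr} and, under noise, \citet{chen} remove a second-order bias from such functionals, assuming semi-martingale volatility.

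Our contribution has two parts. First, Theorem~\ref{clt} extends the central limit theorem of \citet{spot}, with unchanged asymptotic variance, to a target $g(\Sigma_s)$ of regularity $\gamma\ge\alpha$ and the following ranges:
\begin{center}
\begin{tabular}{ll}
\hline
& rate $n^{\beta/2}$ for every $\beta$ below\\
\hline
\citet{spot} & $\alpha/(2\alpha+1)$\\
covariances and betas & $\gamma/(2\gamma+1)$\\
smooth $g$, arbitrary leverage & $\min\{\gamma/(2\gamma+1),\,2\alpha/(2\alpha+1)\}$\\
smooth $g$, locally linear leverage & $\min\{\gamma/(2\gamma+1),\,2\alpha\}$\\
\hline
\end{tabular}
\end{center}
The case $\gamma=\alpha$ gives back the original range. Second, Theorem~\ref{minimax} finds the minimax rate for the spot correlation for all $0<\alpha\le\gamma\le1$, without logarithmic gaps. Rough volatilities cost nothing in rate exactly when $\alpha\ge\gamma/(4\gamma+2)$. Below this threshold a different exponent appears. To attain it, we estimate volatility fluctuations on time scales shorter than $n^{-1/2}$, where noise dominates the returns.

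Several ideas come from other parts of statistics. A target smoother than the nuisance is studied in regression by \citet{wbcl} and \citet{kbrw}. The latter use a localized mixture for the lower bound, as we do. Random-sign mixtures are classical \citep{is}, and revealing the latent price at block ends goes back to \citet{gj}. Bias removal by Taylor polynomials with unbiasedly estimated terms is used by \citet{rltv} and \citet{kl}; see also \citet{ck}. Data tapers are standard in spectral analysis \citep{dahlhaus}.

The results have limits. We do not treat price jumps or data-driven choices of $\alpha$ and $\gamma$. The minimax theorem concerns a Gaussian benchmark model, and below the threshold we prove a risk bound for the optimal estimator but no limit law. We do not know whether $2\alpha/(2\alpha+1)$ is sharp under arbitrary leverage.

Section~\ref{sec:mot} describes the obstacles. Section~\ref{sec:est} contains the setup, the estimator and the results, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

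\section{Rough Volatilities and Spot Correlations}\label{sec:mot}

Consider two assets with
\begin{align}\label{biv}
\Sigma_t=\begin{pmatrix}\varsigma_{1,t}^2&\rho_t\varsigma_{1,t}\varsigma_{2,t}\\ \rho_t\varsigma_{1,t}\varsigma_{2,t}&\varsigma_{2,t}^2\end{pmatrix},
\end{align}
where the volatilities $\varsigma_1,\varsigma_2$ have regularity $\alpha$ and the correlation $\rho$ has regularity $\gamma>\alpha$. One would like to smooth over the long window suited to $\rho$. Informally, two things stand in the way.

First, the LMM combines frequencies with matrix weights, and each of its sine functions weights time differently. The result is centered at a matrix-weighted time average, through which rough entries leak into smooth ones. We use test functions that all have the same modulus, so that time is weighted by a scalar.

Second, the correlation of an average is not the average correlation. Over an interval of length $h$ the two differ by order $h^{2\alpha}$. Correlations must therefore be formed on short blocks and averaged afterwards. Short blocks give imprecise estimates and hence a large nonlinearity bias, which we remove to arbitrary order. Blocks of length close to $n^{-1/2}$ then leave an error close to $n^{-\alpha}$. This explains the condition $\beta<2\alpha$.

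\section{Estimation of Spot Covariances and Their Functionals}\label{sec:est}

\subsection{Theoretical Setup and Assumptions}

On a filtered space $(\Omega,\F,(\F_t),\mathbb P)$, let
\[
X_t=X_0+\int_0^tb_v\,dv+\int_0^t\sigma_v\,dB_v,\qquad \Sigma_t=\sigma_t\sigma_t^\top,\qquad t\in[0,1],
\]
be $d$-dimensional. The Brownian motion $B$ may have more than $d$ components. On an extension of this space we observe
\[
Y_i^{(p)}=X^{(p)}_{t_i^{(p)}}+\epsilon_i^{(p)},\qquad 0\le i\le n_p,\quad 1\le p\le d,
\]
and we put $n=\min_pn_p$. The time $s\in(0,1]$ is fixed. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$.

\begin{sassump}\label{a1}
The drift $b$ is progressively measurable and bounded.
\end{sassump}

\begin{sassump}\label{a2}
The process $\sigma$ is progressively measurable, bounded and almost surely left-continuous at $s$. For some $c,C>0$ and $\alpha\in(0,1]$, we have $\Sigma_t\ge c\,\Id$ and $\|\sigma_t-\sigma_u\|_2\le C|t-u|^\alpha$.
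\end{sassump}

\begin{sassump}\label{a3}
The sequences $(\epsilon_i^{(p)})_i$ are independent of each other and of $\F$. They are centered and $R$-dependent for a known $R$, with uniformly bounded eighth moments. The autocovariances $\eta_l^{(p)}=\E[\epsilon_i^{(p)}\epsilon_{i+l}^{(p)}]$ do not depend on $i$ or $n$, and $\eta_p=\eta_0^{(p)}+2\sum_{l=1}^R\eta_l^{(p)}>0$.
\end{sassump}

\begin{sassump}\label{a4}
We have $t_i^{(p)}=F_p^{-1}(i/n_p)$ for distribution functions $F_p$ with continuous positive densities on $[0,1]$, and $n/n_p\to\nu_p\in(0,1]$.
\end{sassump}

For the limit theorems it is enough that the model agrees, on events of probability arbitrarily close to one, with models satisfying these conditions. By the usual localization \citep[Section~4.4.1]{jp}, they cover the drift and volatility processes of \citet{spot}, including volatility jumps and any form of leverage. Independent random $F_p$ are handled by conditioning. We set
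\[
\tau_p=\nu_p/F_p'(s),\qquad H^2=\operatorname{diag}(\eta_p\tau_p)_{p\le d},\qquad G_s=H(H^{-1}\Sigma_sH^{-1})^{1/2}H .
\]

The target is $g(\Sigma_s)$, where $g$ is a real $C^\infty$ function on the positive definite matrices. Its regularity is an exponent $\gamma\in[\alpha,1]$ such that
\begin{align}\label{gamma}
\E|g(\Sigma_t)-g(\Sigma_s)|\le C(s-t)^\gamma,\qquad t\le s .
\end{align}
This always holds with $\gamma=\alpha$.

The next condition is used only where stated. Let $\mathcal A_u$ be the space of square-integrable variables $a+\int_u^1k_v^\top dB_v$ in which $a$ and the entire function $k$ are $\F_u$-measurable.

\begin{sassump}[locally linear leverage]\label{a5}
We have $\alpha\le1/4$ and $\|\sigma_t-\sigma_u\|_4\le C|t-u|^\alpha$. For $u\le t$, each entry of $\Sigma_t$ has $L^2$-distance at most $C(t-u)^{2\alpha}$ from $\mathcal A_u$.
\end{sassump}

The restriction $\alpha\le1/4$ costs nothing, because at $\alpha=1/4$ our ranges for $\beta$ already depend on $\gamma$ alone. The assumption holds if $\sigma=f(\sigma^{(1)},\sigma^{(2)},\sigma^{(3)})$, where $f$ and its first two derivatives are bounded, and
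\begin{itemize}
\item $\sigma^{(1)}$ is an It\^o semi-martingale with bounded characteristics and jumps;
\item $\sigma^{(2)}$ is $\F_0$-measurable and lies in a fixed $\alpha$-H\"older ball;
\item $\sigma^{(3)}_t=\int_0^t(t-v)^{\alpha-1/2}\vartheta_v\,dB_v$, with $\vartheta$ bounded, adapted and $\|\vartheta_t-\vartheta_u\|_2\le C|t-u|^\alpha$.
\end{itemize}
Indeed, all three have increments of order $(t-u)^\alpha$ in $L^4$, so linearizing $ff^\top$ at time $u$ costs $O((t-u)^{2\alpha})$ in $L^2$. Dropping the increment of $\sigma^{(1)}$ and freezing $\vartheta$ after time $u$ cost no more, and what remains lies in $\mathcal A_u$. Thus rough volatility driven by the price's own Brownian motion is allowed.

\subsection{Tapered Local Method of Moments}\label{sec:lmm}

Choose exponents $0<\kappa<\beta<1/2$ and an integer $m\ge1$, and put
\[
\ell=n^\kappa,\qquad h=\ell/\sqrt n,\qquad K=\lceil n^{\beta-\kappa}\rceil,\qquad J=\lceil\ell\log n\rceil,\qquad x_j=2\pi j/\ell .
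\]
The blocks are $I_k=(u_{k-1},u_k]$ with $u_k=s-(K+m-k)h$, for $-2m\le k\le K+m$. They form a one-sided window of length $(1+o(1))n^{\beta-1/2}$.

Let $\chi\ge0$ be a $C^2$ function, depending on $n$, with $\int\chi^2=1$. It vanishes outside $[1/\log n,1-1/\log n]$, is constant on $[2/\log n,1-2/\log n]$, and satisfies $|\chi^{(l)}|\le C(\log n)^l$ for $l=0,1,2$. For $|j|\le J$ define
\begin{gather*}
\chi_k(t)=h^{-1/2}\chi\big((t-u_{k-1})/h\big),\qquad \phi_{jk}(t)=\chi_k(t)e^{2\pi\mathrm{i}jt/h},\\
S_{jk}^{(p)}=\sum_i\phi_{jk}(t^{(p)}_{i-1})\big(Y_i^{(p)}-Y_{i-1}^{(p)}\big).
\end{gather*}
The key property is that $|\phi_{jk}|^2=\chi_k^2$ for every $j$.

Following \citet{remedi}, estimate $\eta_l^{(p)}$, $0\le l\le R$, by the average $\hat\eta_l^{(p)}$ of the products $(Y^{(p)}_i-Y^{(p)}_{i-R-1})(Y^{(p)}_{i+l}-Y^{(p)}_{i+l+R+1})$ formed from observations in $[0,s/2]$. With $c^{(p)}_{jki}=\phi_{jk}(t_i^{(p)})-\phi_{jk}(t_{i-1}^{(p)})$, the noise correction and the block estimate are
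\begin{align}\label{block}
\hat{\mathbf N}_{jk}=\operatorname{diag}\Big(\sum_{|i-i'|\le R}\hat\eta^{(p)}_{|i-i'|}c^{(p)}_{jki}\overline{c^{(p)}_{jki'}}\Big)_{p\le d},\qquad
T_k=\sum_{|j|\le J}W_j\big[\operatorname{Re}(S_{jk}S_{jk}^*)-\hat{\mathbf N}_{jk}\big].
\end{align}
Here the $W_j$ are linear maps of symmetric matrices that sum to the identity.

On the first block, $k=-2m$, use equal scalar weights on $|j|\le\ell$, and call the result $\tilde\Sigma$. Define $\tilde H$ like $H$, with $\hat\eta^{(p)}_l$ in place of $\eta^{(p)}_l$ and with $n$ times the last spacing of asset $p$ before $s$ in place of $\tau_p$. On all other blocks use the LMM weights
\[
W_j=\Big(\sum_{|j'|\le J}\tilde C_{j'}^{-\otimes2}\Big)^{-1}\tilde C_j^{-\otimes2},\qquad \tilde C_j=\tilde\Sigma+x_j^2\tilde H^2,
\]
where $C^{-\otimes2}$ is the map $A\mapsto C^{-1}AC^{-1}$. The spot covariance estimator is $\hat\Sigma_s=K^{-1}\sum_{k=1}^KT_k$.

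For general $g$, let $P_k$ be the entrywise median of $T_{k-2m},\dots,T_k$. We expand $g$ at $P_k$ and estimate each power from distinct later blocks:
\begin{align}\label{ghat}
\hat g_k=g(P_k)+\sum_{l=1}^m\frac1{l!\binom ml}\sum_{1\le i_1<\dots<i_l\le m}g^{(l)}(P_k)\big[T_{k+i_1}-P_k,\dots,T_{k+i_l}-P_k\big].
\end{align}
The estimator of $g(\Sigma_s)$ is $\hat g=K^{-1}\sum_{k=1}^K\hat g_k$. An estimator is set to zero if a matrix that it needs to be positive definite is not. This has vanishing probability in the results below.

\subsection{Asymptotic Properties}

Let $\nabla g$ be the symmetric matrix with $g'(\Sigma)[A]=\tr(\nabla g(\Sigma)A)$, and put
\[
V_s=8\tr\big(\nabla g(\Sigma_s)\,\Sigma_s\,\nabla g(\Sigma_s)\,G_s\big).
\]
We use two sets of conditions on the inputs:
\begin{gather}
0<\kappa<\min\{\beta,\,1/2-\beta\},\label{c1}\\
(m+1)\kappa>\beta,\qquad 2\alpha(1-2\kappa)>\beta.\label{c2}
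\end{gather}

\begin{theo}\label{clt}
Grant Assumptions \ref{a1}--\ref{a4}, \eqref{gamma} and \eqref{c1}, and let $0<\beta<\gamma/(2\gamma+1)$. The $\F$-stable convergence
\begin{align}\label{clteq}
n^{\beta/2}\big(\check g-g(\Sigma_s)\big)\stab\mathbf N(0,V_s)
\end{align}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] $g$ is linear or is a beta $\Sigma^{(pq)}/\Sigma^{(pp)}$, and $\check g=g(\hat\Sigma_s)$. Any $\alpha>0$ is allowed.
\item[(ii)] $\check g=\hat g$, $m=1$, and \eqref{c2} holds. A suitable $\kappa$ exists whenever $\beta<2\alpha/(2\alpha+1)$.
\item[(iii)] $\check g=\hat g$, and Assumption \ref{a5} and \eqref{c2} hold. Suitable $\kappa$ and $m$ exist whenever $\beta<2\alpha$.
\end{enumerate}
\end{theo}

Take $\gamma=\alpha$ in (i) and apply the Cram\'er--Wold device. This gives a central limit theorem for $\operatorname{vec}(\hat\Sigma_s-\Sigma_s)$ for all $\beta<\alpha/(2\alpha+1)$, with covariance matrix $2(\Sigma_s\otimes G_s+G_s\otimes\Sigma_s)\mathcal Z$, where $\mathcal Z\operatorname{vec}(A)=\operatorname{vec}(A+A^\top)$. That is the limit law of \citet{spot} for a window of length $n^{\beta-1/2}$. Whenever $\gamma>\alpha$, the range of $\beta$ is strictly larger than theirs in all three cases.

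\begin{corro}\label{feas}
Let $\hat V_s$ be $V_s$ computed from $\tilde\Sigma$ and $\tilde H$. In each case of Theorem \ref{clt}, if $\nabla g(\Sigma_s)\ne0$ almost surely, then $n^{\beta/2}\hat V_s^{-1/2}(\check g-g(\Sigma_s))\stackrel{d}{\to}\mathbf N(0,1)$.
\end{corro}

For a diffusive target the endpoint $\beta=1/4$ is reached. The additional variance term is familiar from semi-martingale volatility \citep{aj,flw}. Here the matrix itself need not be a semi-martingale.

\begin{corro}\label{endpoint}
Grant Assumptions \ref{a1}--\ref{a4}. Suppose $dg(\Sigma_t)=\tilde b_t\,dt+\tilde\sigma_t^\top dB_t$ with bounded coefficients and $\tilde\sigma$ left-continuous at $s$. Suppose that either $\alpha>1/6$ and $m=1$, or $\alpha>1/8$ and Assumption \ref{a5} holds. Then \eqref{c1} and \eqref{c2} can be met with $\beta=1/4$, and for such inputs
\[
n^{1/8}\big(\hat g-g(\Sigma_s)\big)\stab\mathbf N\big(0,V_s+|\tilde\sigma_s|^2/3\big).
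\]
\end{corro}

To study optimality, take $d=2$, $X_0=0$, $b=0$, $t_i^{(p)}=i/n$ and independent standard normal noise. Let $\mathcal C(\alpha,\gamma)$ be the set of deterministic paths \eqref{biv} with
\[
\tfrac12\le\varsigma_{p,t}\le2,\qquad|\rho_t|\le\tfrac34,\qquad|\varsigma_{p,t}-\varsigma_{p,u}|\le|t-u|^\alpha,\qquad|\rho_t-\rho_u|\le|t-u|^\gamma .
\]

\begin{theo}\label{minimax}
For $0<\alpha\le\gamma\le1$, with the infimum taken over all estimators,
\[
\inf_{\hat\rho}\sup_{\mathcal C(\alpha,\gamma)}\E|\hat\rho-\rho_s|\asymp n^{-r},\qquad
r=\begin{cases}\dfrac{\gamma}{4\gamma+2},&\alpha\ge\dfrac\gamma{4\gamma+2},\\[2.5ex]
\dfrac{6\alpha\gamma}{4\alpha\gamma+2\alpha+5\gamma},&\alpha\le\dfrac\gamma{4\gamma+2}.\end{cases}
\]
\end{theo}

Theorem~\ref{clt}(iii) covers all $\beta<\gamma/(2\gamma+1)$ exactly when $\alpha\ge\gamma/(4\gamma+2)$. For smaller $\alpha$, the paths in $\mathcal C(\alpha,\gamma)$ satisfy Assumption~\ref{a5}, and no estimator attains all these rates uniformly over them. The threshold is thus sharp in the minimax sense. In view of (i), correlations are harder to estimate than betas when volatilities are very rough.

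For example, let $\alpha=0.1$ and $\gamma=1/2$. The supremum of the rate exponents in the central limit theorem rises from $1/24$ to $1/12$ in case (ii) and to $1/10$ in case (iii). The minimax exponent is $3/29$.

\subsection{Choice of Inputs}\label{sec:inputs}

In case (i), any sufficiently small $\kappa$ works. In case (ii), take $\kappa$ slightly above $\beta/2$. Then \eqref{c1} holds because $\beta<1/3$, and \eqref{c2} holds because $\beta<2\alpha/(2\alpha+1)$ is equivalent to $2\alpha(1-\beta)>\beta$. In case (iii), first take $\kappa$ small and then $m$ large. For instance, $\alpha=0.15$ and $\beta=1/4$ allow $\kappa=0.07$ and $m=3$. These prescriptions are asymptotic, and we make no claim about finite samples.

\section{Conclusions}\label{sec:concl}

The LMM limit law holds at a rate governed by the quantity being estimated, even if the rest of the volatility matrix is much rougher. For covariances and betas, no degree of H\"older roughness affects the rate. For correlations, the minimax rate is unaffected down to $\alpha=\gamma/(4\gamma+2)$ and is strictly slower below. Whether nonlinear feedback from prices to volatility raises this threshold remains open.

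\appendix
\section{Proofs}

Throughout, $n$ is large and $C$ is a generic constant, depending only on the constants in the assumptions, the inputs and $g$. Put $\br x=(1+x^2)^{1/2}$ and
\[
\G_k=\F_{u_k}\vee\sigma\big(\epsilon_i^{(p)}:t_i^{(p)}\le u_k\big),\qquad\bar\Sigma_k=\int\chi_k^2(t)\Sigma_t\,dt .
\]
The taper vanishes within $h/\log n$ of the ends of $I_k$, so the noise entering $S_{jk}$ is independent of $\F\vee\G_{k-1}$. Adding the noise to the filtration leaves $B$ a Brownian motion.

For deterministic arrays $a$ we shall use
\begin{align}\label{forms}
\Big\|\sum_ia_i\epsilon_i^{(p)}\Big\|_8\le C|a|,\qquad
\Big\|\sum_{i,i'}a_{ii'}\big(\epsilon_i^{(p)}\epsilon_{i'}^{(q)}-\E[\epsilon_i^{(p)}\epsilon_{i'}^{(q)}]\big)\Big\|_4\le C|a| .
\end{align}
The first bound follows from Burkholder's and Minkowski's inequalities on each residue class modulo $R+1$. For $p\ne q$, the second follows by conditioning and applying the first twice. For $p=q$, the terms with $|i-i'|\le R$ form finitely many sums of $2R$-dependent variables with bounded fourth moments, which are treated like the first sum. The variables $\epsilon_i\sum_{i'<i-R}a_{ii'}\epsilon_{i'}$ are martingale differences along each residue class, so Burkholder's inequality and the first bound apply. The terms with $i'>i+R$ are symmetric.

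If $\Xi_k$ is $\G_{k+m}$-measurable and $\E[\Xi_k|\G_k]=0$, then terms at distance at least $m$ are orthogonal. Hence
\begin{align}\label{avg}
\Big\|K^{-1}\sum_{k=1}^K\Xi_k\Big\|_2\le CK^{-1/2}\max_k\|\Xi_k\|_2 .
\end{align}

\subsection{The block estimates}

In the next two lemmas, $k'<k$ and $u=u_{k'}$. The weights and the $\hat\eta_l^{(p)}$ are $\G_{k'}$-measurable and satisfy
\begin{align}\label{adm}
W_{-j}=W_j,\qquad\sum_jW_j=\Id,\qquad|W_j|\le C\ell^{-1}\br{x_j}^{-4},\qquad|\hat\eta_l^{(p)}-\eta_l^{(p)}|\le\sqrt h .
\end{align}
Dropping the index $k$, put $U_j=\int\phi_j\sigma\,dB$ and $E_j^{(p)}=-\sum_ic_{ji}^{(p)}\epsilon_i^{(p)}$. By summation by parts, $E_j$ is the noise part of $S_j$. Define
\[
M_k=\sum_jW_j\big[\operatorname{Re}\big((U_j+E_j)(U_j+E_j)^*\big)-\bar\Sigma_k-\E[E_jE_j^*]\big].
\]
Let $M_k^u$ be the same expression with $\sigma_t$ replaced by $\sigma_u$, also in $\bar\Sigma_k$.

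\begin{lemma}\label{l1}
We have $T_k=\bar\Sigma_k+M_k+\mathcal R_k$ with $\G_k$-measurable terms, and
\[
\E[M_k|\G_{k-1}]=0,\qquad\E[|M_k|^4|\G_{k-1}]\le C\ell^{-2},\qquad\E[|\mathcal R_k|^4|\G_{k-1}]\le Ch^2 .
\]
The statements on $M_k$ also hold for $M_k^u$, and
\begin{align}\label{freeze}
\|M_k-M_k^u\|_2\le C\ell^{-1/2}\sup_{t\in I_k}\|\sigma_t-\sigma_u\|_4 .
\end{align}
Given $\G_{k'}$, the pairs formed by $M_k^u$ and the increments of $B$ on $I_k$ are independent over $k>k'$, and $M_k^u$ is uncorrelated with every Wiener integral over $[u,1]$.
\end{lemma}

\begin{proof}
Except in \eqref{freeze}, moments are conditional on $\G_{k-1}$. We have $|\phi_j'|\le C(n/h)^{1/2}\br{x_j}$, and all spacings are of order $1/n$. Hence $|c_{ji}^{(p)}|\le C(nh)^{-1/2}\br{x_j}$, and the same bound holds for the difference between $\phi_j$ and its step approximation on the grid of asset $p$. The Burkholder--Davis--Gundy (BDG) inequality and \eqref{forms} give
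\[
\|U_j+E_j\|_8\le C\br{x_j},\qquad\|S_j-U_j-E_j\|_8\le C\big(\sqrt h+n^{-1/2}\br{x_j}\big)\le C\sqrt h\br{x_j}.
\]
Also $|\hat{\mathbf N}_j-\E[E_jE_j^*]|\le C\sqrt h\br{x_j}^2$. Since $\sum_j|W_j|\br{x_j}^2\le C$, the bound on $\mathcal R_k$ follows.

Fix a symmetric matrix $A$ and put $A_j=W_j^\top[A]$. Consider the real kernel
\[
\mathsf k(t,v)=\sum_jA_j\phi_j(t)\overline{\phi_j(v)}=\chi_k(t)\chi_k(v)\sum_jA_je^{2\pi\mathrm ij(t-v)/h},
\]
which satisfies $\mathsf k(t,t)=\chi_k^2(t)A$. Parseval's identity and $\sum_j|A_j|^2\br{x_j}^4\le C/\ell$ yield
\begin{align}\label{kernel}
\iint\big(|\mathsf k|^2+n^{-1}|\partial_t\mathsf k|^2+n^{-2}|\partial_t\partial_v\mathsf k|^2\big)\le C/\ell .
\end{align}
Write $\Delta_i^p$ for the increment over $(t_{i-1}^{(p)},t_i^{(p)}]$ in one argument of $\mathsf k$. By It\^o's formula,
\begin{align}\label{three}
\tr(AM_k)={}&2\int\Big(\int_{v<t}\mathsf k(t,v)\sigma_v\,dB_v\Big)^{\!\top}\sigma_t\,dB_t
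-2\sum_{p,i}\epsilon_i^{(p)}\Big(\int\Delta_i^p\mathsf k(\cdot,v)\sigma_v\,dB_v\Big)^{(p)}\\
&+\sum_{p,q,i,i'}\Delta_i^p\Delta_{i'}^q\mathsf k^{(pq)}\big(\epsilon_i^{(p)}\epsilon_{i'}^{(q)}-\E[\epsilon_i^{(p)}\epsilon_{i'}^{(q)}]\big).\nonumber
\end{align}
All three terms are centered. Apply BDG twice to the first, \eqref{forms} given $\F$ and then BDG to the second, and \eqref{forms} to the third. After Cauchy--Schwarz on the increments, their squared $L^4$-norms are bounded by multiples of the three integrals in \eqref{kernel}. The same argument applies to $M_k^u$.

In $M_k-M_k^u$ the third term cancels, and each remaining term has one factor $\sigma-\sigma_u$. It\^o's isometry, H\"older's inequality and \eqref{kernel} give \eqref{freeze}.

Finally, given $\G_{k'}$, the variable $M_k^u$ depends only on the Brownian increments and the noise of block $k$. Its first term in \eqref{three} is even in $B$, and the other two are centered given $B$. This proves the last assertion.
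\end{proof}

\begin{lemma}\label{l2}
With $C_j=\Sigma_u+x_j^2H^2$, uniformly in $k$ and $\omega$,
\[
\Var\big(\tr(AM_k^u)\,\big|\,\G_{k'}\big)=2\sum_j\tr(A_jC_jA_jC_j)+o(1/\ell).
\]
\end{lemma}

\begin{proof}
Let $Z_j=\sigma_u\int\phi_j\,dB+E_j$ and $C_{jj'}=\E[Z_jZ_{j'}^*|\G_{k'}]$. Since $Z_{-j}=\overline{Z_j}$ and $A_{-j}=A_j$, the variance equals $2\sum_{j,j'}\tr(A_jC_{jj'}A_{j'}C_{j'j})$ plus a term from the fourth cumulants of the noise. Only $O(nh)$ of these cumulants are nonzero, and the coefficients in the last sum of \eqref{three} are $O(1/(nh))$. The cumulant term is therefore $O(1/(nh))=o(1/\ell)$.

Let $f=\sum_jv_j\phi_j$, $|l|\le R$ and $t\in(t^{(p)}_{i-1},t^{(p)}_i]$. Uniformly on the window,
\[
\Delta_{i+l}^pf=\frac{\tau_p+o(1)}nf'(t)+O\Big(\frac1n\int_{|v-t|\le C/n}|f''(v)|\,dv\Big).
\]
Multiply by $\overline{f'(t)}$, integrate over $t$, and sum against $\eta^{(p)}_{|l|}$. This gives
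\[
\E\Big|\sum_jv_jE_j^{(p)}\Big|^2=\frac{\eta_p\tau_p+o(1)}n\|f'\|_{L^2}^2+O\big(n^{-2}\|f'\|_{L^2}\|f''\|_{L^2}\big).
\]
If $\sum_j|v_j|^2\br{x_j}^2\le1$, Parseval's identity gives
\[
\|f'\|_{L^2}\le C\sqrt n,\qquad\|f''\|_{L^2}\le Cn\log n,\qquad\Big\|n^{-1/2}f'-\mathrm i\sum_jv_jx_j\phi_j\Big\|_{L^2}\le C\frac{\log n}\ell .
\]
So the Hermitian array
\[
\Big(C_{jj'}-(\Sigma_u+x_jx_{j'}H^2)\int\phi_j\overline{\phi_{j'}}\Big)\Big/\big(\br{x_j}\br{x_{j'}}\big)
\]
has operator norm $o(1)$. Moreover $\sum_{j'}|\int\phi_j\overline{\phi_{j'}}-1_{\{j=j'\}}|^2\le\int_0^1(\chi^2-1)^2\to0$. Hence
\[
C_{jj'}=1_{\{j=j'\}}C_j+\br{x_j}\br{x_{j'}}e_{jj'},\qquad\max_j\sum_{j'}|e_{jj'}|^2\to0 .
\]
Put $a_j=|A_j|\br{x_j}^2$, so that $\sum_ja_j^2\le C/\ell$. The remaining error in the variance is at most $C\sum_ja_j^2|e_{jj}|+C\sum_{j,j'}(a_j^2+a_{j'}^2)|e_{jj'}|^2=o(1/\ell)$.
\end{proof}

We now verify \eqref{adm} for the estimator. The noise part of $\hat\eta_l^{(p)}$ is an average of order $n$ finitely dependent variables with mean $\eta_l^{(p)}$, and the signal increments in it are $O(n^{-1/2})$ in $L^2$. So $\hat\eta_l^{(p)}-\eta_l^{(p)}=O_P(n^{-1/2})$ and $\tilde H\to H$ in probability. Lemma~\ref{l1} for the first block then gives $\tilde\Sigma\to\Sigma_s$ in probability. Thus the LMM weights satisfy \eqref{adm} on a $\G_{-2m}$-measurable event of probability tending to one. Off this event we substitute the equal weights and the true autocovariances. From now on \eqref{adm} holds everywhere.

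Put $u_*=u_{-2m}$ and $\bar M=K^{-1}\sum_{k=1}^KM_k$, and note that $K\ell/n^\beta\to1$.

\begin{lemma}\label{l3}
$n^{\beta/2}\bar M$ converges $\F$-stably to a conditionally centered Gaussian symmetric matrix $\mathcal U$ with $\Var(\tr(A\,\mathcal U)|\F)=8\tr(A\Sigma_sAG_s)$.
\end{lemma}

\begin{proof}
By \eqref{freeze} and the orthogonality of martingale differences, we may replace $M_k$ by $M_k^{u_*}$. These variables are independent given $\G_{-2m}$.

We have $A_j=\tilde C_j^{-1}L\tilde C_j^{-1}$, where $L$ is determined by $\sum_jA_j=A$. By consistency of $\tilde\Sigma$ and $\tilde H$, $\ell$ times the variance in Lemma~\ref{l2} is $2\ell\tr(AL)+o_P(1)$. The Riemann sum $\ell^{-1}\sum_j\tilde C_j^{-\otimes2}$ tends in probability to $(2\pi)^{-1}\int_{\mathbb R}(\Sigma_s+x^2H^2)^{-\otimes2}dx$. The inverse of this map is $A\mapsto2(\Sigma_sAG_s+G_sA\Sigma_s)$, as in \citet{lmm}. To check this, diagonalize $H^{-1}\Sigma_sH^{-1}$ and use
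\[
\frac1{2\pi}\int_{\mathbb R}\frac{dx}{(a+x^2)(a'+x^2)}=\frac1{2(a\sqrt{a'}+a'\sqrt a)} .
\]
Thus $2\ell\tr(AL)\to8\tr(A\Sigma_sAG_s)$. The conditional fourth moments of the normalized summands add up to $O(1/K)$. By Lyapunov's theorem, the conditional characteristic function given $\G_{-2m}$ converges in probability to that of $\mathcal U$.

The statistic is measurable with respect to $\F_{s-}$ and the noise. When testing against a bounded $\F$-measurable $Z$, we may therefore replace $Z$ by $\E[Z|\F_{s-}]$. This is the $L^1$-limit of $\E[Z|\F_{u_*}]$, which proves stability.
\end{proof}

\subsection{Removal of the nonlinearity bias}

Let $\bar w=(Km)^{-1}\sum_{k=1}^K\sum_{i=1}^m\chi_{k+i}^2$, a probability density on $[u_0,s]$.

\begin{lemma}\label{l4}
Let $g$ be smooth with compact support in the symmetric matrices. If $m=1$ or Assumption \ref{a5} holds, then
\[
\Big\|\hat g-\int\bar w(t)g(\Sigma_t)\,dt-g'(\Sigma_{u_*})[\bar M]\Big\|_1\le C\big(h^{2\alpha}+\ell^{-(m+1)/2}+\sqrt h\big)+o(n^{-\beta/2}).
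\]
\end{lemma}

\begin{proof}
Fix $k$ and write
\[
u=u_k,\qquad D=\Sigma_u-P_k,\qquad\underline D=|D|\wedge1,\qquad\delta_i=\bar\Sigma_{k+i}-\Sigma_u,\qquad\bar\delta=m^{-1}\sum_{i=1}^m\delta_i .
\]
The $\delta_i$ are bounded, and $\|\delta_i\|_2\le Ch^\alpha$. Let $\mu_k$ be the entrywise median of $M_{k-2m},\dots,M_k$. By monotonicity of the median,
\begin{align}\label{med}
|D|\le|\mu_k|+C\sum_{i=-2m}^0\big(|\delta_i|+|\mathcal R_{k+i}|\big).
\end{align}
Among $2m+1$ numbers, at least $m+1$ are as large in modulus as their median. So $|\mu_k|^{m+1}$ is bounded by a constant times a sum of products of $m+1$ factors $|M_l|$ from distinct blocks. Successive conditioning gives
\begin{align}\label{medmom}
\E|\mu_k|^{4(m+1)}\le C\ell^{-2(m+1)},\qquad\E\underline D^{m+1}\le C\big(\ell^{-(m+1)/2}+h^{2\alpha}+\sqrt h\big).
\end{align}

Insert $T_{k+i}-P_k=D+\delta_i+M_{k+i}+\mathcal R_{k+i}$ into \eqref{ghat} and multiply out. The coefficients $g^{(l)}(P_k)[D,\dots,D,\cdot\,]$ are $\G_k$-measurable. They are bounded, because they vanish unless $P_k$ lies in the support of $g$. We sort the terms into four classes.

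\emph{1. Terms with a factor $\mathcal R$.} Successive conditioning bounds their $L^1$-norms by $C\sqrt h$.

\emph{2. Other terms with at least two factors $\delta$.} These occur only if $m\ge2$. A product of factors $M$ from distinct blocks is bounded in $L^4$. So their $L^1$-norms are at most $C\max_i\|\delta_i\|_4^2\le Ch^{2\alpha}$.

\emph{3. Remaining terms without a factor $M$.} Each index lies in a fraction $l/m$ of the subsets of size $l$. These terms therefore sum to
\[
\sum_{l=0}^m\frac{g^{(l)}(P_k)[D^{\otimes l}]}{l!}+\sum_{l=1}^m\frac{g^{(l)}(P_k)[D^{\otimes(l-1)},\bar\delta]}{(l-1)!}
=g(\Sigma_u)+g'(\Sigma_u)[\bar\delta]+O\big(\underline D^{m+1}+\underline D^m|\bar\delta|\big).
\]
The error is at most $C(\underline D^{m+1}+|\bar\delta|^2)$, to which \eqref{medmom} applies. By Taylor's formula, $g(\Sigma_u)+g'(\Sigma_u)[\bar\delta]$ differs from $m^{-1}\sum_i\int\chi_{k+i}^2g(\Sigma_t)\,dt$ by $O(h^{2\alpha})$ in $L^1$.

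\emph{4. Remaining terms with a factor $M$.} Write their sum as $g'(\Sigma_{u_*})[m^{-1}\sum_iM_{k+i}]+\Xi_k$. Besides one factor $M$, each term of $\Xi_k$ contains a second $M$, a $\delta$, a $D$, or $g'(P_k)-g'(\Sigma_{u_*})$. Hence $\|\Xi_k\|_2=o(\ell^{-1/2})$ uniformly in $k$. By \eqref{avg}, the average of $\Xi_k-\E[\Xi_k|\G_k]$ is $o(n^{-\beta/2})$ in $L^2$.

It remains to bound $\E[\Xi_k|\G_k]$. Terms without $\delta$ are conditionally centered, which settles the case $m=1$. Up to a bounded $\G_k$-measurable coefficient, any other term is an entry of $\delta_i$ times a nonempty product $\Pi$ of entries of $M_l$ from distinct blocks $l>k$. Let $\Pi^u$ be the same product formed from the $M_l^u$. Exchange the factors one at a time, using \eqref{freeze} and H\"older's inequality with exponents $4,2,4$. This gives $\|\delta_i(\Pi-\Pi^u)\|_1\le Ch^{2\alpha}$.

Next, $\E[Z\Pi^u|\G_k]=0$ for every $Z\in\mathcal A_u$. Indeed, split the Wiener integral in $Z$ over the blocks and apply the last assertion of Lemma~\ref{l1}. Assumption~\ref{a5}, Fubini's theorem and Cauchy--Schwarz now give $\|\E[\delta_i\Pi^u|\G_k]\|_1\le Ch^{2\alpha}$.

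Finally, average over $k$. The difference between $(Km)^{-1}\sum_{k,i}M_{k+i}$ and $\bar M$ involves at most $2m$ blocks and is $O(K^{-1}\ell^{-1/2})=o(n^{-\beta/2})$ in $L^2$.
\end{proof}

\subsection{Proofs of Theorem \ref{clt} and the corollaries}

The window has length $O(Kh)$. The condition $\beta<\gamma/(2\gamma+1)$ gives $(Kh)^\gamma=o(n^{-\beta/2})$, and \eqref{c1} gives $\sqrt h=o(n^{-\beta/2})$.

\emph{Case (i).} Let $w=K^{-1}\sum_{k=1}^K\chi_k^2$ and $\bar\Sigma=\int w(t)\Sigma_t\,dt$, so that $\bar\Sigma\to\Sigma_s$. Lemma~\ref{l1} gives
\[
g(\hat\Sigma_s)=g(\bar\Sigma)+g'(\Sigma_s)[\bar M]+o_P(n^{-\beta/2}).
\]
The number $g(\bar\Sigma)$ is an average of the values $g(\Sigma_t)$. The averaging density is $w$ for linear $g$, and $w(t)\Sigma_t^{(pp)}/\bar\Sigma^{(pp)}\le Cw(t)$ for a beta. So \eqref{gamma} yields $\E|g(\bar\Sigma)-g(\Sigma_s)|\le C(Kh)^\gamma$. Lemma~\ref{l3} proves \eqref{clteq}.

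\emph{Cases (ii) and (iii).} We have $K\ell^{-2(m+1)}\to0$ and $\E\max_k|\mathcal R_k|^2\le CKh\to0$. Together with \eqref{med}, \eqref{medmom} and left-continuity, this shows $\max_k|P_k-\Sigma_s|\to0$ in probability. We may therefore multiply $g$ by a smooth cutoff equal to one near the compact set in which $\Sigma$ takes its values. By \eqref{c2}, the error in Lemma~\ref{l4} is $o(n^{-\beta/2})$. Now \eqref{gamma} and Lemma~\ref{l3} prove \eqref{clteq}. The existence of the inputs was shown in Section~\ref{sec:inputs}. \qed

\medskip
Corollary~\ref{feas} follows from stability, since $\hat V_s\to V_s>0$ in probability.

For Corollary~\ref{endpoint}, the error in Lemma~\ref{l4} is again negligible. Let $\bar W$ be the distribution function of $\bar w$. Then
\[
\int\bar w(t)g(\Sigma_t)\,dt-g(\Sigma_s)=-\int_{u_0}^s\bar W(t)\,dg(\Sigma_t)=-\tilde\sigma_{u_*}^\top\int_{u_0}^s\bar W(t)\,dB_t+o_P(n^{-1/8}),
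\]
and $n^{1/4}\int_{u_0}^s\bar W^2\to1/3$. Split the Wiener integral over the blocks. By Lemma~\ref{l1}, its pieces are conditionally uncorrelated with the $M_k^{u_*}$. The Lyapunov argument of Lemma~\ref{l3} applies to the pairs, and the variances add. \qed

\subsection{Proof of Theorem \ref{minimax}: upper bound}

Use the equal weights and the true noise autocovariances in \eqref{block}. Let $g$ be smooth, compactly supported and equal to the correlation near all matrices occurring in $\mathcal C(\alpha,\gamma)$. The bounds above are then uniform over the class.

If $\alpha>\gamma/(4\gamma+2)$, Assumption~\ref{a5} holds with exponent $\alpha\wedge\frac14$. Conditions \eqref{c1} and \eqref{c2} can be met with $\beta=\gamma/(2\gamma+1)$. Lemmas~\ref{l1} and~\ref{l4} give $\E|\hat g-\rho_s|\le Cn^{-\beta/2}$, as required.

Now let $\alpha\le\gamma/(4\gamma+2)$. Then
\begin{align}\label{rfacts}
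\alpha\le r\le\min\Big\{\frac16,\frac{6\alpha}{5+6\alpha}\Big\},\qquad r\Big(2+\frac1\gamma+\frac5{2\alpha}\Big)=3 .
\end{align}
Define
\begin{align}\label{scales}
q=\lfloor n^{1-r/(2\alpha)}\rfloor,\qquad\Delta=q/n,\qquad\lambda=\lceil\sqrt n/q\rceil,\qquad\bar q=\lambda q .
\end{align}
Thus $\Delta^{2\alpha}\asymp n^{-r}$, $\Delta\le n^{-1/2}$ and $\sqrt n\le\bar q\le2\sqrt n$. Take $\beta=1/2-r/\gamma\ge2\alpha$, $\kappa=2\alpha/3$, and $m\ge2$ with $(m+1)\kappa\ge2r$. Comparing exponents by means of \eqref{rfacts} gives
\begin{align}\label{expo}
h^\alpha\le\ell^{-1/2},\qquad\sqrt h\le n^{-r},\qquad\ell^{-1/2}h^{2\alpha}=n^{-4\alpha(1-\alpha)/3}\le n^{-r},\qquad h^{\alpha-1}\Delta\le\Delta^{2\alpha}.
\end{align}

\emph{Step 1: products of covariances at resolution $\Delta$.} For an integer $c$, define a short and a long averaged return,
\[
\mathsf S_c=\frac n{q^2}\sum_{i=cq}^{cq+q-1}(Y_{i+q}-Y_i),\qquad\mathsf L_c=\frac1{\bar q}\sum_{i=1}^{\bar q}(Y_{cq+4q+i}-Y_{cq-i}).
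\]
The signal part of $\mathsf S_c$ is $\int\psi_c\,dX$, where $\psi_c$ is a probability density on $[c\Delta,(c+2)\Delta]$ and $\sum_c\psi_c=1/\Delta$. The vectors $\mathsf S_c$ and $\mathsf S_{c+2}$ are independent. The vector $\mathsf L_c$ shares no noise with them, and its signal weight is one on both supports. With $\Gamma_c=\int\psi_c\Sigma_t\,dt$, it follows that
\[
\E[\mathsf S_c\mathsf L_c^\top]=\Gamma_c,\qquad\E[\mathsf S_{c+2}\mathsf L_c^\top]=\Gamma_{c+2}.
\]
Using superscripts for coordinates, put
\[
\Psi_c^{ab;ef}=\tfrac12\big(\mathsf S_c^a\mathsf S_{c+2}^b+\mathsf S_c^b\mathsf S_{c+2}^a\big)\mathsf L_c^e\mathsf L_c^f,\qquad
\mathsf Z_c^{ab,ef}=\tfrac12\big(\Psi_c^{ae;bf}+\Psi_c^{af;be}-\Psi_c^{ab;ef}\big).
\]
The Gaussian pairing formula gives $\E\mathsf Z_c^{ab,ef}=\frac12(\Gamma_c^{ab}\Gamma_{c+2}^{ef}+\Gamma_{c+2}^{ab}\Gamma_c^{ef})$.

Set $Q_k=\sum_c\omega_c\mathsf Z_c$ with $\omega_c=\int_{c\Delta}^{(c+1)\Delta}\chi_k^2$. Since $n^{-1/2}=o(h/\log n)$, $Q_k$ uses only returns inside $I_k$. Let $\mathsf q$ be a symmetric bilinear form on matrices with $|\mathsf q|\le C$, extended linearly to tensors. Polarization gives
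\[
\mathsf q[\Gamma_c,\Gamma_{c+2}]=\tfrac12\int(\psi_c+\psi_{c+2})\,\mathsf q[\Sigma_t,\Sigma_t]\,dt+O(\Delta^{2\alpha}).
\]
At each point, the probability density $\sum_c\omega_c(\psi_c+\psi_{c+2})/2$ is an average of values of $\chi_k^2$ within distance $4\Delta$. As $\chi_k^2$ has total variation $O(1/h)$, the two densities differ by $O(\Delta/h)$ in $L^1$. The oscillation of $\Sigma$ on $I_k$ is $O(h^\alpha)$. By \eqref{expo},
\begin{align}\label{Qmean}
\E\,\mathsf q[Q_k]=\int\chi_k^2\,\mathsf q[\Sigma_t,\Sigma_t]\,dt+O(n^{-r}).
\end{align}

Directly from the definitions,
\[
\E|\mathsf S_c|^2\le C\lambda^2/\Delta,\qquad\E|\mathsf L_c|^2\le C\lambda\Delta,\qquad|\E[\mathsf S_c\mathsf L_{c'}^\top]|\le C\lambda .
\]
So $\E|\mathsf Z_c|^2\le C\lambda^6$. If $|c-c'|\ge4$, the four short returns in $\mathsf Z_c$ and $\mathsf Z_{c'}$ are independent. Every nonzero Gaussian pairing then matches each of them with a long return, so the covariance is $O(\lambda^4)$. It vanishes for $|c-c'|>C\lambda$. Hence
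\begin{align}\label{Qvar}
\E|Q_k-\E Q_k|^2\le C\lambda^6\sum_c\omega_c^2\le C\lambda^6\Delta/h\le C\lambda^5/\ell .
\end{align}

\emph{Step 2: the corrected estimator.} Let $\hat\rho$ be the average over $k=1,\dots,K$ of
\[
\hat g_k^+=\hat g_k+\frac1{2m}\sum_{i=1}^mg''(P_k)[Q_{k+i}]-\frac1{2\binom m2}\sum_{1\le i<i'\le m}g''(P_k)[T_{k+i},T_{k+i'}].
\]
We use the notation of Lemma~\ref{l4}. The $T_{k+i}$, $i\ge1$, are now independent of each other and of $\G_k$. Their means are $\Sigma_u+\delta_i+O(\sqrt h)$, and $|\delta_i|\le Ch^\alpha$. Keeping the term quadratic in $\delta$, we get
\[
\E[\hat g_k|\G_k]=g(\Sigma_u)+g'(\Sigma_u)[\bar\delta]+\frac1{2\binom m2}\sum_{i<i'}g''(P_k)[\delta_i,\delta_{i'}]+O(\varepsilon_k),
\]
where $\varepsilon_k=\underline D^{m+1}+\underline Dh^{2\alpha}+h^{3\alpha}+\sqrt h$. By \eqref{Qmean}, the conditional mean of $\hat g_k^+-\hat g_k$ is
\[
\frac1{2m}\sum_i\int\chi_{k+i}^2\,g''(P_k)[\Sigma_t-\Sigma_u,\Sigma_t-\Sigma_u]\,dt-\frac1{2\binom m2}\sum_{i<i'}g''(P_k)[\delta_i,\delta_{i'}]+O(n^{-r}).
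\]
The sums over $i<i'$ cancel. Replacing $g''(P_k)$ by $g''(\Sigma_u)$ in the integral and applying Taylor's formula gives
\[
\E[\hat g_k^+|\G_k]=\frac1m\sum_i\int\chi_{k+i}^2\,\rho_t\,dt+O(\varepsilon_k+n^{-r})=\rho_s+O(\varepsilon_k+n^{-r}),
\]
because $(Kh)^\gamma\asymp n^{-r}$.

By \eqref{med}, the first bound in \eqref{medmom}, and \eqref{expo}, we have $\E\underline D\le C\ell^{-1/2}$ and $\E\underline D^{m+1}\le C(\ell^{-(m+1)/2}+\sqrt h)$. So $\E\varepsilon_k\le Cn^{-r}$. By Lemma~\ref{l1} and \eqref{Qvar}, $\Var(\hat g_k^+|\G_k)\le C\lambda^5/\ell$. By \eqref{avg} and \eqref{rfacts}, the average of the centered terms has second moment at most
\[
C\lambda^5/(K\ell)\le Cn^{5r/(2\alpha)+r/\gamma-3}=Cn^{-2r}.
\]
Thus $\E|\hat\rho-\rho_s|\le Cn^{-r}$. \qed

\subsection{Proof of Theorem \ref{minimax}: lower bound}

Let $\mathbb P_0$ correspond to the constant matrix $\Sigma^0$ with unit variances and correlation $1/2$. We construct a mixture over paths in $\mathcal C(\alpha,\gamma)$ that share one value $\rho_s$, with $\rho_s-1/2\asymp n^{-r}$. We show that its likelihood ratio $\mathcal L$ satisfies $\E_0\mathcal L^2\le2$. The total variation distance is then at most $1/2$, and the two-point inequality bounds the maximal risk of any estimator below by $(\rho_s-1/2)/4$.

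\emph{Step 1: independent groups.} Divide time into groups of $\bar q$ sampling intervals, where $\sqrt n\le\bar q\le2\sqrt n$. Reveal $X$ at the ends of the groups, and complete the last group with observations beyond time $1$ if necessary. Extra data can only lower the minimax risk. For a group $(u,u']$, form the vector
\[
\big((Y_{nu+i}-X_u)_{1\le i\le\bar q},\ \sqrt{\bar q}\,(X_{u'}-X_u)\big).
\]
For a given path $\Sigma$, these vectors are independent and centered Gaussian, and they carry all the information.

Let the vector $v$ have entries $\bar q^{-1/2}$ at the noisy coordinates and $1$ at the last two, so that $|v|^2=4$. For coordinates $i,i'$ with times $t_i,t_{i'}$, the signal covariance is the relevant entry of
\begin{align}\label{sigcov}
\bar q\,v_iv_{i'}\int_u^{t_i\wedge t_{i'}}\Sigma_t\,dt .
\end{align}
Write $\mathbf A\preccurlyeq\mathbf A'$ if $|\mathbf A_{ii'}|\le\mathbf A'_{ii'}$ for all $i,i'$. Under $\mathbb P_0$, the covariance matrix is $\mathbf C=\Id+\mathbf R$ with $\mathbf R\preccurlyeq Cvv^\top$. A linear form with coefficients $y$ on the noisy coordinates and $y'$ on the last two has variance at least $|y|^2+(C^{-1}|y'|-C|y|)_+^2$. So $\mathbf C^{-1}$ is bounded in operator norm. The identity $\mathbf C^{-1}=\Id-\mathbf R+\mathbf R\mathbf C^{-1}\mathbf R$ now gives
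\begin{align}\label{inv}
\mathbf C^{-1}\preccurlyeq\bar{\mathbf C}:=\Id+Cvv^\top .
\end{align}

For a path with group covariance $\mathbf C+\mathbf D$, put $\mathbf B=\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}$. Let $\mathbf B'$ belong to an independent draw from the mixing distribution. When these matrices have small norm, as they will below, Gaussian integration gives
\begin{align}\label{second}
\E_0\mathcal L^2=\E\prod_{\text{groups}}\det(\Id-\mathbf B\mathbf B')^{-1/2}.
\end{align}
Put $w=n^{-r/\gamma}$ and $\varphi(t)=(1-|t-s|/w)_+$, and let $c_0>0$ be a small constant. At most $Cw\sqrt n$ groups meet the support of $\varphi$.

\emph{Step 2: the case $\alpha\ge\gamma/(4\gamma+2)$.} Take the single path with unit variances and $\rho_t=1/2+c_0w^\gamma\varphi(t)$. By \eqref{sigcov}, $|\mathbf B|\le Cc_0w^\gamma$. Hence $\log\E_0\mathcal L^2\le Cc_0^2w^{2\gamma+1}\sqrt n=Cc_0^2$, which is below $\log2$ for small $c_0$.

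\emph{Step 3: the mixture for $\alpha<\gamma/(4\gamma+2)$.} Use the scales \eqref{scales}, so that each group consists of $\lambda$ cells of length $\Delta$. Let $\theta$ be the continuous function on $[0,1]$ with $\theta(0)=0$, slope $2\pi$ on $[1/8,7/8]$ and slope $4\pi$ elsewhere. Then $\theta(1)=5\pi/2$, and $\theta$ modulo $2\pi$ is uniformly distributed under Lebesgue measure. In particular, $\cos\theta$, $\sin\theta$ and $\sin2\theta$ integrate to zero.

Let $z_c$ be independent symmetric signs and $\delta=c_0n^{-r/2}$. On the cell $[c\Delta,(c+1)\Delta]$, with $\theta=\theta(t/\Delta-c)$, set
\begin{gather*}
\xi_t=\delta\varphi(t)(z_c\cos\theta+z_{c+1}\sin\theta),\\
\varsigma_{1,t}=\frac{1+\xi_t}{\sqrt{1+\delta^2\varphi^2(t)}},\qquad\varsigma_{2,t}=1,\qquad\rho_t=\tfrac12\sqrt{1+\delta^2\varphi^2(t)} .
\end{gather*}
The function $\xi$ is continuous across cells, is bounded by $2\delta$, and has Lipschitz constant $O(\delta/\Delta)$. So $\varsigma_1$ has $\alpha$-H\"older constant $O(\delta\Delta^{-\alpha})=O(c_0)$. Likewise $\rho$ has $\gamma$-H\"older constant $O(\delta^2w^{-\gamma})=O(c_0^2)$. For small $c_0$ all these paths lie in $\mathcal C(\alpha,\gamma)$, and $\rho_s-1/2\asymp n^{-r}$. Moreover
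\[
\Sigma_t^{(12)}-\tfrac12=\tfrac12\xi_t,\qquad\Sigma_t^{(11)}-1=\frac{2\xi_t+\delta^2\varphi^2(t)z_cz_{c+1}\sin2\theta}{1+\delta^2\varphi^2(t)} .
\]
Thus the correlation has moved, while $\Sigma_t$ still has mean $\Sigma^0$ at every time.

More precisely, $\Sigma_t-\Sigma^0=\sum_a\zeta_a\Theta_a(t)$, where the $\zeta_a$ run through the centered orthonormal variables $z_c$ and $z_cz_{c+1}$. Each $\Theta_a$ is deterministic, is bounded by $C\delta$, and is supported on at most two adjacent cells. Since $\varphi$ varies by at most $\Delta/w\le C/\lambda$ on a cell, the integral of $\Theta_a$ over any cell is $O(\delta\Delta/\lambda)$.

\emph{Step 4: the second moment.} Fix a group. It involves $O(\lambda)$ indices $a$, and $\mathbf D=\sum_a\zeta_a\mathbf D_a$, $\mathbf B=\sum_a\zeta_a\mathbf B_a$. Define the vector $f_a$ by $f_{a,i}=v_i(1_a(i)+1/\lambda)$, where $1_a$ indicates the noisy coordinates whose time lies in the support of $\Theta_a$. The group ends at the end of a cell, and $\bar q\Delta\le4/\lambda$. So \eqref{sigcov} gives
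\begin{align}\label{major}
\mathbf D_a\preccurlyeq C\frac\delta\lambda\big(f_av^\top+vf_a^\top\big).
\end{align}
As $\sum_af_a\le Cv$ coordinatewise, $|\mathbf B|\le C\delta/\lambda$ for every choice of signs.

Put $\varpi_{aa'}=\lambda^{-1/2}$ if the supports of $\Theta_a$ and $\Theta_{a'}$ meet, which happens for $O(\lambda)$ pairs. Put $\varpi_{aa'}=\lambda^{-1}$ otherwise. Then
\[
v^\top\bar{\mathbf C}v\le C,\qquad f_a^\top\bar{\mathbf C}v\le C/\lambda,\qquad f_a^\top\bar{\mathbf C}f_{a'}\le C\varpi_{aa'}^2 .
\]
For $l=1,2$, bound $\tr((\mathbf C^{-1}\mathbf D_a\mathbf C^{-1}\mathbf D_{a'})^l)$ by inserting the majorants \eqref{inv} and \eqref{major}. Each resulting term is a product of the scalar products above, in which each of the $2l$ vectors $f$ contributes at most $C\varpi_{aa'}$. Therefore
\[
\big|\tr\big((\mathbf B_a\mathbf B_{a'})^l\big)\big|\le C(\delta\varpi_{aa'}/\lambda)^{2l},\qquad l=1,2 .
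\]
The $\zeta_a$ are centered and orthonormal, and the two draws are independent. Hence $\E\tr(\mathbf B\mathbf B')=0$ and
\[
\E\big[(\tr\mathbf B\mathbf B')^2\big]+\big|\E\tr\big((\mathbf B\mathbf B')^2\big)\big|\le C\frac{\delta^4}{\lambda^4}\sum_{a,a'}\varpi_{aa'}^4\le C\frac{\delta^4}{\lambda^5}.
\]
The expansion
\[
\det(\Id-\mathbf B\mathbf B')^{-1}=1+\tr\mathbf B\mathbf B'+\tfrac12(\tr\mathbf B\mathbf B')^2+\tfrac12\tr\big((\mathbf B\mathbf B')^2\big)+O\big(|\mathbf B|^3|\mathbf B'|^3\big)
\]
now shows that $\E\det(\Id-\mathbf B\mathbf B')^{-1}\le1+C\delta^4\lambda^{-5}$.

Non-adjacent groups depend on disjoint sets of signs. Apply Cauchy--Schwarz in \eqref{second} to the products over even and odd groups. With \eqref{rfacts}, we obtain
\[
\log\E_0\mathcal L^2\le Cw\sqrt n\,\delta^4\lambda^{-5}\le Cc_0^4\,n^{3-r(2+1/\gamma+5/(2\alpha))}=Cc_0^4 .
\]
For small $c_0$ this is below $\log2$. \qed

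\end{document}
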